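# Sharp Rates for Domain Counterfactuals in Sparse Invertible Latent Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A domain counterfactual carries an observation to another domain while holding its exogenous noise fixed. Kulinski et al. [2023] estimate it from unpaired data by fitting an invertible latent causal model in which only $k$ of the $m$ mechanisms may vary. Existing guarantees do not show that this procedure approaches the right answer. We determine its worst-case accuracy when $D$ domains arise from random soft interventions and the observation function is only known to be bi-Lipschitz with $s$ bounded derivatives. Over all sparse models that fit, the largest counterfactual error in the non-intervened variables has order exactly $D^{-s/k}$. The exponent depends on the sparsity and not on the latent dimension. For $k=1$, the entire counterfactual is recovered at the sharp rate $D^{-s}$. Allowing one intervention fewer prevents a fit, and allowing one more leaves a constant error. For general $k$, the entire counterfactual is recovered when the number of shifted mechanisms varies across domains, even though these numbers are not given.

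## 1 Introduction

Data on one phenomenon often come from several hospitals, cameras or laboratories, with no unit recorded twice. We would still like to know how a given unit would have appeared elsewhere. Many maps transport one domain's distribution to another's, so some causal assumption must choose among them. The sparse mechanism shift hypothesis [Schölkopf et al., 2021] is a natural candidate.

Kulinski et al. [2023] formalized this problem with invertible latent domain causal models (ILDs). They showed that the intervened variables can be placed last, and found experimentally that restricting interventions to the last $k$ variables improves counterfactuals. Their theory describes which models have the same counterfactuals. It leaves open the question on which the method rests: *must a sparse model that fits the data have nearly correct counterfactuals, and how many domains does that take?*

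We answer this question for a nonparametric model of random domains. Fixing the non-intervened variables of a fitted model traces out a $k$-dimensional surface, which we call a leaf. Every domain imposes one equation on every leaf. The leaves can therefore be controlled one at a time, at the complexity of functions of $k$ variables, although the observation function has $m$ variables. Our contributions are the following.

1. We prove matching upper and lower bounds of order $D^{-s/k}$, without logarithmic factors, on how much a fitted counterfactual can alter the non-intervened variables. For $k=1$ they hold for the entire counterfactual.
2. We prove stability under imperfect fit and show that $k$ is the least sparsity that fits.
3. We prove that a sparsest fitting model recovers entire counterfactuals for every $k<m$ when domains of all depths $1,\dots,k$ are present and their depths are unknown.

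**Notation** Let $\Omega=[0,1]^m$, $1\le k<m$ and $n=m-k$. We write $z=(c,t)\in[0,1]^n\times[0,1]^k$ and call $c$ the content. Lebesgue measure is $\mathrm{Leb}$ and $W_1$ is the Wasserstein distance. We take $\|\varphi\|_{C^1}=\max(\sup|\varphi|,\sup|\nabla\varphi|)$. The positive constants $C$ and $\kappa$ may change from line to line. They depend only on $m,k,s,L,g^*$ and the law of the field $G$, all introduced below. "With high probability" means with probability at least $1-Ce^{-\kappa D}$, so proofs may assume that $D$ is large.

## 2 Background

**Invertible Latent Domain Causal Models** An ILD $(g,f)$ generates domain $d$ as $x=g(f_d(U))$, with law $P_d$. The observation function $g$ is invertible and shared. We take the noise $U$ uniform on $\Omega$, which is a coordinatewise reparametrization of Gaussian noise. Each $f_d:\Omega\to\Omega$ is a Borel autoregressive bijection whose $j$-th output increases in $U_j$. Thus $[f_d^{-1}]_j$ is the conditional distribution function of $z_j$ given $z_{<j}$, and it specifies the $j$-th mechanism. The orientation convention is necessary, because reflecting a noise variable in one domain changes no distribution.

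**Domain Counterfactuals** The counterfactual from $d$ to $d'$ is

$$T_{d\to d'}=g\circ f_{d'}\circ f_d^{-1}\circ g^{-1}.$$

Domain $0$ is a reference. The *depth* of domain $d$ in a model is the least $\ell$ such that $f_d$ and $f_0$ share their first $m-\ell$ mechanisms. The estimator of Kulinski et al. [2023] searches over models in which every depth is at most $k$.

## 3 Related Work

Table 1: Guarantees for latent models with nonlinear observation functions.

| | Main assumptions | Guarantee |
|---|---|---|
| Zhou et al. [2024] | Sparse ILD, Lipschitz $g$ | Counterfactual bound with no decay in $D$ |
| Ahuja et al. [2024] | Random domains with varying supports | Excludes a parametrized class of entangled maps |
| von Kügelgen et al. [2023] | Perfect interventions on every node | Identifies the latent variables |
| Cao et al. [2026] | Same-unit pairs | Identifies the latent variables and graph |
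| This paper | Sparse ILD, regular $g$, random soft interventions | Sharp rate $D^{-s/k}$ |

**Counterfactual Estimation** The closest result is in the conference version of the ILD paper [Zhou et al., 2024]. It bounds the error by a fit term and a sparsity term. The latter is at least of the order of the counterfactual displacement itself. Nasr-Esfahany and Kiciman [2023] show that invertibility does not identify multivariate counterfactuals. Braun et al. [2026] characterize the ambiguity that remains when informative covariates are observed.

**Latent Content Identification** Kong et al. [2022] assume independent latent components. Shrestha and Fu [2025] assume that every event of positive probability that is not determined by the content has different probabilities in some two domains. By Lyapunov's convexity theorem, this fails for finitely many atomless style distributions. Ahuja et al. [2024] treat polynomial mixing, and treat general mixing with a number of random domains that is exponential in the number of parameters. The ideas of sampling domains and of selecting the largest invariant block that fits both appear there. Perry et al. [2022] minimize the number of mechanism shifts when the causal variables are observed.

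**Random Measurements** Our upper bound uses the small-ball method [Mendelson, 2015]. A linear analogue of our problem is the study of random sections of ellipsoids [Hinrichs et al., 2021]. Our lower bound uses the fact, going back to Kashin [1977], that a random linear image of a cube contains a large ball. We combine it with an iteration in the style of Graves and Nash.

## 4 Regular ILDs with Random Domains

Fix an integer $s\ge1$. The true observation function $g^*$ is a bi-Lipschitz bijection from $\Omega$ onto a subset $\mathcal X$ of a Euclidean space. If $s\ge2$, it is also $C^s$. Stars mark objects of the true model.

**Definition 1 (Regular Sparse ILD).** *The class $\mathcal M_s(k,L)$ consists of the ILDs in which every depth is at most $k$ and $g:\Omega\to\mathcal X$ is an $L$-bi-Lipschitz bijection. If $s\ge2$, we also require $\|g\|_{C^s}\le L$.*

Throughout, $L\ge L_0$ for a sufficiently large $L_0=L_0(g^*,m,s)$. No smoothness is imposed on the fitted mechanisms.

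Fix an integer $\alpha\ge3m+2s$ and put $b=\alpha-n/2$. Let $G$ be a centered Gaussian field on $\Omega$ whose Cameron–Martin space $H$ is the Sobolev space $H^\alpha(\Omega)$, up to equivalence of norms. Matérn fields are examples. Let $\Pi_\ell\varphi$ be $\varphi$ minus its average over the last $\ell$ coordinates, and write $\Pi=\Pi_k$.

**Definition 2 (Random Domains).** *The reference domain has latent density $p_0^*=1$. A random domain of type $\ell$ has latent density*

$$p_d^*=1+\frac{\Pi_\ell G_d}{4\|G_d\|_{C^1}},$$

*where the $G_d$ are independent copies of $G$.*

**Definition 3 (Errors).** *Let $c^*(x)$ be the first $n$ coordinates of $(g^*)^{-1}(x)$. With $d,d'$ independent uniform domain indices and $x\sim P_d^*$, set*

$$\mathrm{Err}=\mathbb E|T_{d\to d'}(x)-T^*_{d\to d'}(x)|,\qquad \mathrm{Drift}=\mathbb E|c^*(T_{d\to d'}(x))-c^*(x)|.$$

*The misfit is $\Delta=\max_d\mathrm{TV}(P_d,P_d^*)$. A model* fits *if $\Delta=0$.*

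**Discussion of Assumptions** The choice $p_0^*=1$ is the identity-domain normalization of canonical ILDs. Each $p_d^*$ is $\frac12$-Lipschitz with values in $[\frac12,\frac32]$, so all domains have the same support. A domain of type $\ell$ softly changes the last $\ell$ mechanisms, which may depend nonparametrically on all their predecessors.

True counterfactuals preserve content, so $\mathrm{Drift}\le C\,\mathrm{Err}$. Drift measures failures such as changing a digit's identity while rotating it.

## 5 Analysis of Domain Counterfactual Error

We first give the sharp rate, then study misspecification, and finally recover entire counterfactuals for general $k$.

### 5.1 The Sharp Rate

**Theorem 1 (Sparsity Determines the Rate).** *Draw $D$ random domains of type $k$. With high probability,*

$$\kappa D^{-s/k}\le\sup\{\mathrm{Drift}(g,f):(g,f)\in\mathcal M_s(k,L)\text{ fits}\}\le CD^{-s/k}.$$

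*If $k=1$, the same bounds hold for $\mathrm{Err}$.*

The proof is in Appendices B.3 and C.2. For the upper bound, we show that a leaf satisfying all $D$ equations carries nearly a product measure, and that such a leaf has nearly constant content. For the lower bound, we wrinkle the true leaves at scale $D^{-1/k}$ and tune the wrinkles until every distribution is matched exactly.

Thus order $\varepsilon^{-k/s}$ random domains are necessary and sufficient to guarantee drift at most $\varepsilon$. The lower bound gives two members of $\mathcal M_s(k,L)$ with identical distributions. Every estimator therefore has counterfactual error at least $\kappa D^{-s/k}$ on one of them.

### 5.2 Imperfect Fit and Misspecified Sparsity

**Theorem 2 (Stability and Choice of Sparsity).** *In the setting of Theorem 1, the following hold with high probability.*

1. *Every model in $\mathcal M_1(k,L)$ has $\mathrm{Drift}\le C(D^{-1/k}+\Delta^{1/b})$.*
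2. *Every model in $\mathcal M_1(k-1,L)$ has $\Delta\ge\kappa$.*
3. *Some fitting model in $\mathcal M_s(k+1,L)$ has $\mathrm{Drift}\ge\kappa$.*
4. *If $k\ge2$, some fitting model in $\mathcal M_s(k,L)$ has $\mathrm{Err}\ge\kappa$.*

The proof is in Appendices B.1 and C.3. Part 4 shows that the last sentence of Theorem 1 cannot extend to $k\ge2$. If all $k$ mechanisms always shift together, the data do not determine coordinates within that block.

### 5.3 Entire Counterfactuals for General Sparsity

This obstruction disappears when domains differ in depth and the learner also minimizes the depths.

**Theorem 3 (Recovery by a Sparsest Fit).** *Draw $D$ random domains of each type $\ell=1,\dots,k$. With high probability, every fitting model in $\mathcal M_1(k,L)$ whose depths sum to at most $Dk(k+1)/2$ satisfies*

$$\mathrm{Err}\le CD^{-1/k}.$$

*In particular, this holds for every fitting model in the class that minimizes the sum of its depths.*

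The proof is in Appendix B.2. The minimizer does not use the types. By Theorem 2, it also does not need $k$, which is the least sparsity that fits.

**Discussion of Results** The upper bounds hold simultaneously for all models in the class, so it does not matter which solution an optimizer finds. Theorem 2 also agrees with the experiments of Kulinski et al. [2023]. There, too few interventions harmed the likelihood, and additional interventions eroded the advantage over a dense model.

## 6 Conclusion

With a regular observation function and random domains, fitting a sparse ILD recovers the content of counterfactuals at the sharp rate $D^{-s/k}$. It recovers entire counterfactuals when one mechanism shifts or when the depths vary. Neither paired data nor perfect interventions are needed, and the causal model of the content variables can remain unidentified.

# Appendix

## A Auxiliary Results

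### A.1 Gaussian Estimates

Put $q=\alpha-m$. The field $G$ lies in $C^q(\Omega)$ almost surely and has full support there. For a continuous seminorm $S$ on $C^q(\Omega)$, let $\sigma(S)=\sup_{\|\varphi\|_H\le1}S(\varphi)$. We use three standard facts [Ledoux and Talagrand, 1991, Chapters 3 and 11].

- **(G1), concentration.** $\mathbb E\max_{i\le M}S_i(G)\le\max_i\mathbb ES_i(G)+C\max_i\sigma(S_i)\sqrt{\log 2M}$.
- **(G2), Chevet–Gordon with concentration.** With probability at least $1-2e^{-D/2}$, every unit $\theta\in\mathbb R^D$ satisfies $|S(G_\theta)-\mathbb ES(G)|\le2\sigma(S)\sqrt D$, where $G_\theta=\sum_d\theta_dG_d$.
- **(G3), Dudley.** If a linear map $A$ from $H$ to $C^{j,1/2}$ of a unit cube has norm at most $B$, then $\mathbb E\|AG\|_{C^j}\le CB$.

For a cube $Q\subset\Omega$ of side $r$, let $\pi_Q$ be the $L^2(Q)$ projection onto polynomials of degree less than $\alpha$. Define

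$$[\varphi]_Q=r^{m/2-\alpha}\max_{|i|\le q}r^{|i|}\sup_Q|\partial^i(\varphi-\pi_Q\varphi)|.$$

Rescale $Q$ to unit size. The Bramble–Hilbert lemma and the embedding $H^\alpha\subset C^{q,1/2}$ give $[\varphi]_Q\le C\|\varphi\|_{H^\alpha(Q)}$, and they verify the hypothesis of (G3). Also, $\Pi$ is bounded on $H$. Hence any family of at most $CJ$ cubes with bounded overlap satisfies

$$\sum_Q[\varphi]_Q\le C\sqrt J\|\varphi\|_H,\qquad \mathbb E\sum_Q\big([G]_Q+[\Pi G]_Q\big)\le CJ.\tag{1}$$

For a measure or continuous linear functional $\nu$, put

$$\|\nu\|_*=\sup_{\|\varphi\|_H\le1}|\nu(\Pi\varphi)|.$$

This is the standard deviation of $\nu(\Pi G)$. For a class $\mathcal N$ of probability measures and $\delta>0$, put

$$\mathcal W(\mathcal N,\delta)=\mathbb E\sup_{\nu\in\mathcal N}\frac{|\nu(\Pi G)|}{\|\nu\|_*+\delta}.$$

**Lemma 1 (Small Ball).** *Suppose $\mathcal W(\mathcal N,\delta)\le\eta^2\sqrt D$. With probability at least $1-e^{-2\eta^2D}$, every $\nu\in\mathcal N$ with $\|\nu\|_*\ge\delta$ satisfies*

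$$|\nu(\Pi G_d)|>\eta\|\nu\|_*\quad\text{for all but at most }7\eta D\text{ indices }d.\tag{2}$$

*Proof.* Let $\phi$ be the piecewise linear function that equals $1$ on $[-\eta,\eta]$ and $0$ outside $[-2\eta,2\eta]$. The variable $X_{d,\nu}=\nu(\Pi G_d)/\|\nu\|_*$ is standard normal, so $\mathbb E\phi(X_{d,\nu})\le2\eta$. Symmetrization and contraction give

$$\mathbb E\sup_{\|\nu\|_*\ge\delta}\frac1D\sum_d\big(\phi(X_{d,\nu})-\mathbb E\phi(X_{d,\nu})\big)\le\frac{4\mathcal W}{\eta\sqrt D}\le4\eta.$$

By the bounded differences inequality, the supremum exceeds its mean by at most $\eta$ with the stated probability. □

**Lemma 2 (Width).** *Consider at most $e^{CJ}$ indices $A$. Suppose each has a space $V_A$ of continuous functionals on $C^q(\Omega)$ of dimension at most $CJ$, and a family $\mathcal Q_A$ of at most $CJ$ nonoverlapping cubes. Suppose each $\nu\in\mathcal N$ has an index $A$ and a $\nu_A\in V_A$ with*

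$$|\nu(u)-\nu_A(u)|\le C\delta\Big(J^{-1/2}\sum_{Q\in\mathcal Q_A}[u]_Q+\|u\|_{C^q}\Big)\quad\text{for all }u.\tag{3}$$

*Then $\mathcal W(\mathcal N,\delta)\le C\sqrt J$.*

*Proof.* Let $S_A(\varphi)$ be the bracket in (3) at $u=\Pi\varphi$. By (1), $\sigma(S_A)\le C$ and $\mathbb ES_A(G)\le C\sqrt J$. In particular, $\|\nu_A\|_*\le\|\nu\|_*+C\delta$.

The seminorm $S_A'(\varphi)=\sup\{|\mu(\Pi\varphi)|:\mu\in V_A,\ \|\mu\|_*\le1\}$ has $\sigma(S'_A)\le1$ and mean at most $\sqrt{\dim V_A}$. The ratio defining $\mathcal W$ is at most $C\max_A(S_A+S_A')(G)$. Apply (G1). □

### A.2 Leaves

An *$\ell$-leaf* is the image $\nu$ of a probability density with values in $[\Lambda^{-1},\Lambda]$ under a $\Lambda$-bi-Lipschitz map $\gamma:[0,1]^\ell\to\Omega$. Here $\Lambda$ is a fixed constant. A $0$-leaf is a point mass. Write $\gamma=(\gamma_c,\gamma_t)$ and let $\Gamma$ be its image.

Let $\nu^c$ be the content marginal of $\nu$, and set $\bar\nu=\nu^c\otimes\mathrm{Leb}$. Then $\nu(\Pi\varphi)=(\nu-\bar\nu)(\varphi)$.

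**Lemma 3 (Rigidity).** *Every $(k-1)$-leaf has $\|\nu\|_*\ge\kappa$. If a $k$-leaf has $\|\nu\|_*\le\varepsilon^b$ with $\varepsilon>0$, then $c_0=\int\gamma_c\,d\mathrm{Leb}$ satisfies*

$$\int|c-c_0|^2d\nu\le C\varepsilon^2,\qquad W_1(\nu,\delta_{c_0}\otimes\mathrm{Leb})\le C\varepsilon.$$

*Proof.* **Step 1: typical content fibers are near $\Gamma$.** Take a leaf of either dimension with $\|\nu\|_*\le\varepsilon^b$. For $r\le\sqrt m$, the $4r$-neighborhood of $\Gamma$ in $\mathbb R^m$ has volume at most $Cr^n$.

Mollify the indicator of $\{r/2\le\operatorname{dist}(\cdot,\Gamma)\le3r\}$ at scale $r/4$. The result is nonnegative, vanishes on $\Gamma$, equals $1$ at distances in $[r,2r]$, and has $H$-norm at most $Cr^{-b}$. Hence

$$\bar\nu\{r\le\operatorname{dist}(\cdot,\Gamma)\le2r\}\le C(\varepsilon/r)^b.$$

Set $a(c)^2=\int\operatorname{dist}((c,t),\Gamma)^2dt$. Summing over dyadic $r$ and using $b>2$ gives

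$$\int a(c)^2d\nu^c\le C\varepsilon^2.\tag{4}$$

If $a(c)\le r/2$, at least three quarters of the fiber $\{c\}\times[0,1]^k$ is within $r$ of $\Gamma$. The $2r$-neighborhood of $\Gamma$ then has volume at least $\kappa r^n$ inside the cylinder $B(c,r)\times[0,1]^k$.

For a $(k-1)$-leaf, that neighborhood has volume at most $Cr^{n+1}$. Thus $a(c)\ge\kappa$ everywhere, and (4) proves the first claim. For a $k$-leaf, the same volume comparison gives a constant $K_0$ such that

$$\text{every }2r\text{-separated subset of }\{a\le r/2\}\text{ has at most }K_0\text{ points.}\tag{5}$$

**Step 2: these fibers are near each other.** We claim that all $c',c''$ satisfy

$$|c'-c''|\le C\big(a(c')+a(c'')+\varepsilon\big).\tag{6}$$

We may assume $R=|c'-c''|>8\max(a(c'),a(c''))$. For $t$ in a set $\Theta$ of measure at least $1/2$, both $(c',t)$ and $(c'',t)$ are within $R/4$ of $\Gamma$. Join the parameters of the two nearest points by a segment. Its image stays within $CR$ of $(c',t)$. On this image, the function $\lambda(c)=\langle c-c',c''-c'\rangle/R$ takes every value $v\in[R/4,3R/4]$.

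Fix such a $v$ and a large constant $C'$. A maximal $C'R$-separated subset of $\Theta$ has at least $\kappa R^{-k}$ points. It yields as many $\kappa R$-separated parameters at which $\lambda\circ\gamma_c=v$. Taking balls of radius $\kappa r$ around them shows that

$$\nu^c\{|\lambda-v|\le r\}\ge\kappa(r/R)^k\qquad(r\le R).$$

Take $r=R/(8(K_0+1))$ and $K_0+1$ values of $v$ spaced by $4r$. Each slab has mass at least $\kappa$, so by (4) it contains a point with $a(c)\le C\varepsilon$. These points are $2r$-separated. By (5), $r\le C\varepsilon$, which proves (6).

Square (6) and integrate against $\nu^c\otimes\nu^c$. This bounds the variance of $c$ by $C\varepsilon^2$. The parameter density is bounded below, so $c_0$ is within $C\varepsilon$ of the mean of $c$.

**Step 3: the remaining coordinates are nearly uniform.** We may assume $\varepsilon\le1$. For $r\le1$ and smooth $\psi$ on $[0,1]^k$, let $\|\psi\|_{(r)}=\sum_{|i|\le\alpha}r^{|i|}\|\partial^i\psi\|_2$. Let $\chi_0$ be a smooth compactly supported cutoff with values in $[0,1]$ that equals $1$ on the unit ball. Testing against $\chi_0((c-c_0)/r)\psi(t)$ gives, for any center $c_0$,

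$$\Big|\int\psi(t)\,d\nu-\int\psi\,dt\Big|\le C\|\nu\|_*r^{-b}\|\psi\|_{(r)}+2\|\psi\|_\infty\,\nu\{|c-c_0|>r\}.\tag{7}$$

Now let $\psi$ be $1$-Lipschitz with $\psi(0)=0$, and let $r_0\le1$ be dyadic. Differences of successive mollifications give

$$\psi=\psi^\flat+\sum_{r_0\le r\le1}\psi_r,\qquad\|\psi^\flat\|_\infty\le Cr_0,\qquad\|\psi_r\|_\infty+\|\psi_r\|_{(r)}\le Cr,\tag{8}$$

where $r$ is dyadic. Take $r_0\asymp\varepsilon$. By (7), the $t$-marginal of $\nu$ has $W_1$-distance from $\mathrm{Leb}$ at most

$$C\varepsilon+C\sum_r r\big((\varepsilon/r)^b+(\varepsilon/r)^2\big)\le C\varepsilon.$$

Together with Step 2, this proves the lemma. □

**Lemma 4 (Detection).** *Fix $\eta>0$ and let $N=\lfloor\kappa_0D^{1/k}\rfloor$, with $\kappa_0$ sufficiently small in terms of $\eta$. With high probability, (2) holds for all $(k-1)$-leaves and for all $k$-leaves with $\|\nu\|_*\ge N^{-b}$.*

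*Proof.* Any class of probability measures has $\mathcal W(\mathcal N,\kappa)\le C$. Lemmas 1 and 3 therefore handle $(k-1)$-leaves.

For a $k$-leaf, put $J=N^k$. Let $\mathcal Q_A$ consist of the grid cubes of side $1/N$ whose closures meet $\Gamma$. This is a connected family of at most $CJ$ cubes. The adjacency graph has bounded degree, so there are at most $N^me^{CJ}\le e^{C'J}$ such families.

Assign boundaries so that the cubes partition $\Omega$, and set $\nu_A(u)=\sum_Q\int_Q\pi_Qu\,d\nu$. This functional lies in a space of dimension at most $CJ$ determined by $\mathcal Q_A$. Since $\nu(Q)\le CN^{-k}$,

$$|\nu(u)-\nu_A(u)|\le CN^{-k+m/2-\alpha}\sum_Q[u]_Q=CN^{-b}J^{-1/2}\sum_Q[u]_Q.$$

Apply Lemmas 2 and 1. □

### A.3 From Noise to Counterfactuals

**Lemma 5.** *Let $(g,f)$ fit. Suppose a map $\Psi$, independent of $d$, satisfies*

$$\mathbb E_{P_d^*}\big|(g^*\circ f_d^*)^{-1}(x)-\Psi\big((g\circ f_d)^{-1}(x)\big)\big|\le\varepsilon\quad\text{for every }d.$$

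*Then $\mathrm{Err}\le C\varepsilon$.*

*Proof.* If $x\sim P_d^*$, then $x'=T_{d\to d'}(x)$ has law $P_{d'}^*$ and the same fitted noise as $x$. The true noises of $x$ and $x'$ therefore differ by at most $2\varepsilon$ in mean.

The maps $(f_d^*)^{-1}$ are triangular and uniformly Lipschitz, with diagonal derivatives at least $1/3$. Hence $g^*\circ f_{d'}^*$ is $C$-Lipschitz. Apply it to both noises. □

## B Proofs of the Upper Bounds

For a model in $\mathcal M_1(k,L)$, put $h=(g^*)^{-1}\circ g$ and $\hat z=g^{-1}(x)$. Then $h$ is a bi-Lipschitz bijection of $\Omega$, and the true latent vector is $z=h(\hat z)$. Write $\mathbb E_0$ for expectation under $P_0^*$. Under this law, $\hat z$ has density $|\det Dh|$.

The conditional law $\nu_y$ of $z$ given $\hat z_{\le m-\ell}=y$ under $P_0^*$ is thus an $\ell$-leaf, with $\Lambda$ independent of the model. The likelihood ratio of $y$ between $P_d^*$ and $P_0^*$ is $\nu_y(p_d^*)$. If $d$ has fitted depth at most $\ell$, then $y$ has the same law under $P_d$ and $P_0$. Consequently,

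$$\mathbb E_0|\nu_y(p_d^*-1)|\le4\Delta.\tag{9}$$

### B.1 Proof of Theorem 2, Parts 1 and 2

With high probability, at least half of the domains have $\|G_d\|_{C^1}\le C$. Average (9) over these domains and use Lemma 4 with $\eta=1/28$.

For a model in $\mathcal M_1(k-1,L)$, take $\ell=k-1$. We obtain $\kappa\le\mathbb E_0\|\nu_y\|_*\le C\Delta$, which is part 2.

For part 1, take $\ell=k$ to obtain $\mathbb E_0\|\nu_y\|_*\le N^{-b}+C\Delta$. Lemma 3 and Jensen's inequality give

$$\mathbb E_0|c-c_0(y)|\le C(D^{-1/k}+\Delta^{1/b}).$$

The fitted counterfactual preserves $y$. It sends $P_d^*$ to a law within $2\Delta$ of $P_{d'}^*$ in total variation. Since all true latent densities are at most $3/2$, the triangle inequality gives

$$\mathrm{Drift}\le3\,\mathbb E_0|c-c_0(y)|+C\Delta.\tag{10}$$

This proves part 1. □

### B.2 Proof of Theorem 3

Put $\varepsilon=D^{-1/k}$ and fix $\eta$ with $7\eta(k^2+1)<1$. We use Lemmas 3 and 4 with each type $\ell$ in place of $k$.

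**Step 1: most depths are correct.** A domain of type $\ell$ with fitted depth less than $\ell$ has $\nu(\Pi_\ell G_d)=0$ on almost every fitted $(\ell-1)$-leaf, by (9). Lemma 4 allows at most $7\eta D$ such domains of each type. Their total deficit in depth is at most $7\eta k^2D$.

The bound on the sum of depths then implies that at most $7\eta k^2D$ domains have fitted depth above their type. So more than $7\eta D$ domains of type $\ell$ have fitted depth at most $\ell$. By (9) and Lemma 4, the conclusions of Lemma 3 hold with this $\varepsilon$ on almost every fitted $\ell$-leaf, for all $\ell\le k$.

**Step 2: recovery of the reference noise.** Let $\bar h_j(\hat z_{\le j})=\int h_{\le j}\,d\hat z_{>j}$. Fix $j>n$ and $y=\hat z_{<j}$. Define the Lipschitz functions

$$Z(v)=[\bar h_j(y,v)]_j,\qquad e(v)=\varepsilon+\big|[\bar h_j(y,v)]_{<j}-\bar h_{j-1}(y)\big|.$$

Apply Step 1 to $\nu_y$ and to the leaves $\nu_{(y,v)}$, which are points when $j=m$. This gives

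$$\|e\|_2\le C\varepsilon,\qquad\mathbb E_0\big[|z_j-Z(\hat z_j)|\,\big|\,y\big]\le C\varepsilon,\qquad W_1\big(\mathrm{Law}_0(Z(\hat z_j)\mid y),\mathrm{Leb}\big)\le C\varepsilon.\tag{11}$$

The supports of $\nu_{(y,v)}$ and $\nu_{(y,v')}$ are at least $\kappa|v-v'|$ apart. Comparing this with the $W_1$ bound of Lemma 3 gives

$$\kappa|v-v'|\le|\bar h_j(y,v)-\bar h_j(y,v')|+C\varepsilon.$$

By continuity, this inequality and the bound on $\|e\|_2$ hold for all $y,v,v'$.

If $v'<v''$ and $Z(v')=Z(v'')$, it follows that $v''-v'\le C(e(v')+e(v''))$. Since $e$ is nonnegative and Lipschitz, its average over $[v',v'']$ is at least $\kappa(v''-v')$. Writing $e^*$ for its uncentered Hardy–Littlewood maximal function, we get

$$v''-v'\le Ce^*(v)\qquad(v\in[v',v'']).\tag{12}$$

In particular, $Z(0)\ne Z(1)$ for large $D$. The sign of the difference is independent of $y$ by continuity. Reflecting the $j$-th fitted latent and noise coordinates in all domains preserves counterfactuals, so assume $Z(0)<Z(1)$.

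Let $Z^+(v)=\max_{[0,v]}Z$. If $Z(v)\ge Z(0)$, apply (12) from the first visit to the level $Z(v)$ up to $v$. If $Z(v)<Z(0)$, apply it from $0$ to a return to the level $Z(0)$ after $v$. In each case the interval contains both $v$ and a point attaining $Z^+(v)$. Hence $Z^+-Z\le Ce^*$, and the maximal inequality gives $\|Z^+-Z\|_2\le C\varepsilon$.

Put $\hat U=f_0^{-1}(\hat z)$. Given $y$, the variable $\hat U_j$ is uniform under $P_0^*$ and is monotonically coupled to $Z^+(\hat z_j)$. Monotone couplings attain $W_1$, so (11) yields

$$\mathbb E_0|z_j-\hat U_j|\le C\varepsilon\qquad(j>n).\tag{13}$$

**Step 3: recovery in every domain.** Fix $j>n$ and put $\tilde z=(\bar h_{j-1}(y),\hat U_{\ge j})$. Step 1 and (13) give $\mathbb E_0|z-\tilde z|\le C\varepsilon$. Exact fit gives

$$[f_d^{-1}]_j(y,v)=\frac{\mathbb E_0[\mathbf 1\{\hat z_j\le v\}\,p_d^*(z)\mid y]}{\mathbb E_0[p_d^*(z)\mid y]}.$$

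Replacing $z$ by $\tilde z$ changes this ratio by at most $C\,\mathbb E_0[|z-\tilde z|\mid y]$. Given $y$, the vector $\hat U_{\ge j}$ is uniform. The new ratio, evaluated at $v=\hat z_j$, is therefore exactly $[(f_d^*)^{-1}(\tilde z)]_j$. Since $(f_d^*)^{-1}$ is Lipschitz and $p_d^*\le3/2$, the true and fitted $j$-th noises differ by at most $C\varepsilon$ in mean under $P_d^*$.

The first $n$ true noise coordinates are $c$. They are within $C\varepsilon$ in mean of $\bar h_n(\hat z_{\le n})$, which is the same function of the fitted noise in every domain. Lemma 5 completes the proof. □

### B.3 Proof of the Upper Bound in Theorem 1

For $s=1$, use part 1 of Theorem 2 and, when $k=1$, Theorem 3. Let $s\ge2$ and let the model fit. Then $\|h\|_{C^s}\le C$. Fix $\eta=1/28$. By (9) and Lemma 4, almost every fitted $k$-leaf has $\|\nu\|_*\le N^{-b}$. Fix such a leaf, with $\gamma=h(y,\cdot)$ and $y$ interior.

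**Step 1: the leaf is a graph.** By Lemma 3 and the $C^2$ bound, $\|D\gamma_c\|_\infty\to0$ uniformly as $D\to\infty$. Thus $\gamma_t$ is bi-Lipschitz.

The homeomorphism $h$ preserves $\partial\Omega$ and changes distances to it by at most a constant factor. If we move from a boundary parameter $t$ toward the center of $[0,1]^k$, the distance from $\gamma$ to $\partial\Omega$ initially grows at rate at least $\kappa$. Since $D\gamma_c$ is small, this rules out $\gamma_c(t)\in\partial[0,1]^n$.

So $\gamma_t$ maps boundary to boundary and interior to interior. The image of the open cube is then open and relatively closed in it, and $\gamma_t$ is onto. Hence $\nu$ is the law of $(c_0+w(t),t)$, where $t$ has density $\rho$ and

$$\|w\|_{C^s}+\|\rho\|_{C^{s-1}}\le C,\qquad\rho\ge\kappa.$$

Choose $c_0$ so that $\int w\rho=0$. Then $\omega=\|w\|_\infty$ tends to zero uniformly as $D\to\infty$.

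**Step 2: interpolation.** Let $\omega\le r\le1$ with $1/r$ an integer. Multiply Taylor polynomials of $w$ and $\rho$. On each grid cell of side $r$, this shows that

$$w^i\rho\text{ is uniformly within }Cr^{s-1+|i|}\text{ of a polynomial of bounded degree}\qquad(|i|\le q).\tag{14}$$

Inequality (7) and the test functions $\chi_0((c-c_0)/r)(c-c_0)\psi(t)$ give

$$\Big|\int w\rho\psi\Big|+r\Big|\int(\rho-1)\psi\Big|\le C\|\nu\|_*r^{1-b}\|\psi\|_{(r)}.$$

For $\rho-1$ or a component of $w\rho$, let $P$ be its piecewise polynomial approximation from (14). Take $\psi$ to be $P$ times a fixed nonnegative bump rescaled to each cell. Equivalence of norms on polynomials gives $\int P\psi\ge\kappa\|P\|_2^2$ and $\|\psi\|_{(r)}\le C\|P\|_2$. Using all cells, and then a single cell, we obtain

$$\|w\|_2+r\|\rho-1\|_2\le C\big(r^s+\|\nu\|_*r^{1-b}\big),\tag{15}$$

$$\omega\le C\big(r^s+\|\nu\|_*r^{1-b-k/2}\big).\tag{16}$$

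If $\omega>0$, take $r\in[\omega,2\omega]$ in (16) and absorb $r^s$. This gives $\omega^{b+k/2}\le CN^{-b}$. Since $b\ge3k/2+3$, we may next take $r\asymp N^{-3/4}$, and (16) gives $\omega\le CN^{-3/2}$.

**Step 3: a finer width bound.** Let $\mathcal N$ be the deterministic class of graphs satisfying these bounds on $w$, $\rho$ and $\omega$. Put $J=N^k$ and $\delta=N^{-b-s+1}$.

Move $c_0$ to a nearest point $c_A$ of a grid of mesh $N^{-2}$, and put $\tilde w=w+c_0-c_A$. There are at most $CN^{2n}$ choices of $c_A$. Taylor's theorem gives

$$\nu(u)=\sum_{|i|<q}\frac1{i!}\int\partial_c^iu(c_A,t)\,\tilde w^i\rho\,dt+O\big(N^{-3q/2}\|u\|_{C^q}\big).$$

Our choice of $\alpha$ ensures $N^{-3q/2}\le\delta$. Define $\nu_A$ by replacing each $\tilde w^i\rho$ in the sum with its $L^2$ projection onto piecewise polynomials of a sufficiently large fixed degree on the grid of side $1/N$. These functionals lie in a space of dimension at most $CJ$ determined by $c_A$.

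Statement (14) also applies to $\tilde w$, so the projection error is uniformly at most $CN^{-s+1-|i|}$. On each cell $I$, it is orthogonal to polynomials of degree less than $\alpha$. We may therefore subtract $\pi_Qu$ from $u$, where $Q\subset\Omega$ is a grid cube containing $\{c_A\}\times I$. That cell contributes an error of at most

$$CN^{-k}N^{-s+1-|i|}N^{m/2-\alpha+|i|}[u]_Q=C\delta J^{-1/2}[u]_Q.$$

Lemma 2 applies, with constants independent of $\kappa_0$. For small $\kappa_0$, Lemma 1 and (9) show that, with high probability, almost every leaf of every fitting model has $\|\nu\|_*\le\delta$. Taking $r=1/N$ in (15) gives

$$\|w\|_2+N^{-1}\|\rho-1\|_2\le CN^{-s}.\tag{17}$$

Inequality (10) holds for any choice of centers, and now gives the drift bound.

**Step 4: the case $k=1$.** Use (8) with $r_0\asymp1/N$. The last term of (7) vanishes because $\omega\le r_0$, and (17) controls $\psi^\flat$. Thus $R(t)=\int_0^t(\rho-1)$ satisfies

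$$\|R\|_1=W_1(\rho,\mathrm{Leb})\le CN^{-s}.$$

Up to a reflection independent of $d$, the fitted last noise coordinate on the leaf is

$$\int_0^t\rho(v)\,p_d^*(c_0+w(v),v)\,dv.$$

Replace $c_0+w(v)$ by $c_0$ and integrate the term containing $\rho-1$ by parts. This shows that the fitted noise is within $CN^{-s}$ in $L^1$ of $\int_0^tp_d^*(c_0,v)\,dv$. By (17), so is the true last noise coordinate. The content is within $CN^{-s}$ in mean of $c_0(y)$. Lemma 5 gives $\mathrm{Err}\le CD^{-s}$. □

## C Proofs of the Lower Bounds

Any $C^s$ diffeomorphism $h$ of $\Omega$ defines a fitting model, with

$$g=g^*\circ h,\qquad p_d=(p_d^*\circ h)|\det Dh|.\tag{18}$$

If $h$ is close to the identity in $C^s$, then $g$ meets the bounds of Definition 1 for $L\ge L_0$. The difficulty is to make the content marginal of $p_d$ independent of $d$.

### C.1 Three Lemmas

**Lemma 6 (Balanced Profiles).** *There are functions $V_\xi:[0,1]^k\to[0,2]$, jointly smooth in $\xi\in[-1,1]$ and their argument $\tau$, with the following properties.*

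1. *The measure $\mu(v)=\mathrm{Leb}\{V_\xi>v\}$ is independent of $\xi$. Every polynomial $P$ of degree less than $\alpha$ satisfies $\int_{\{V_\xi>v\}}P=\mu(v)\int P$.*
2. *Translates to adjacent unit cells join smoothly, for any choices of $\xi$.*
3. *The function $\psi=\partial_\xi V_\xi|_{\xi=0}$ is nonzero and compactly supported in $(0,1)^k$.*
4. *We have $(V_\xi(\tau)-1)_+=B(\tau_1)$ for a nonconstant, $1$-periodic Lipschitz function $B$ independent of $\xi$.*

*Proof.* Take the $\alpha$ Gauss quadrature nodes in $(0,1)$. We seek intervals centered at these nodes whose union $E_u$ satisfies $\int_{E_u}P=u\int_0^1P$ whenever $\deg P<\alpha$. At zero lengths, the Jacobian of these equations in the lengths is a Vandermonde matrix. The inverse function theorem gives smooth lengths whose derivatives at $u=0$ are the positive quadrature weights.

For $0\le u\le u_0$ with $u_0$ small, the sets $E_u$ are therefore nested, lie inside $(0,1)$, and have measure $u$. Define $K=u$ on $\partial E_u$ and $K=u_0$ outside $E_{u_0}$. Then $K$ is smooth where $0<K<u_0$, and its law has density $1$ on $(0,u_0)$. Moreover, $\int\phi(K)P=\int\phi(K)\int P$ for every bounded Borel $\phi$ and $\deg P<\alpha$. By considering monomials, the same identity holds for functions of $(K(\tau_1),\dots,K(\tau_k))$.

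Choose nonnegative smooth bumps $\phi_0,\phi_1$ with disjoint compact supports in $(0,u_0)$ and maxima $2$ and $1$. For small $\zeta>0$, set

$$V_\xi(\tau)=\phi_0(K(\tau_1))+\phi_1(K(\tau_1)-\zeta\xi)\prod_{l=2}^k\phi_1(K(\tau_l)).$$

The two terms have disjoint supports, and translating $\phi_1$ does not change the law of $V_\xi$. The second term vanishes near the cell boundary. The first depends only on $\tau_1$ and vanishes near $\tau_1=0,1$. All four properties follow. □

The next lemma needs no linear right inverse of bounded norm. This matters because we use the $\ell_\infty$ norm in growing dimension.

**Lemma 7 (Smooth Solutions).** *Let $X,Y$ be finite-dimensional normed spaces with unit balls $B_X,B_Y$, and let $N\ge1$ be an integer. Suppose $F:[0,N]^n\times B_X\to Y$ satisfies*

$$\|F\|_{C^{s+3}}\le C_1,\qquad D_\xi F(y,0)B_X\supset C_1^{-1}B_Y\quad\text{for every }y.$$

*There is $\eta=\eta(C_1,n,s)>0$ such that, if $\|F(\cdot,0)\|_{C^{s+1}}\le\eta$, then $F(y,\xi(y))\equiv0$ for some $\xi$ with $\|\xi\|_{C^s}\le1$.*

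*Proof.* In this proof, constants depend only on $C_1,n,s$. Comparing support functions shows that the inclusion persists, with $2C_1$ in place of $C_1$, for $\xi$ in a fixed ball about zero.

Put $p=s+1$, $\beta=s+\frac12$ and $r_i=K^{-i}$, where $K\ge2$ is an integer to be chosen. Starting from $\xi_0=0$, we construct smooth $\xi_i$ whose residuals $R_i=F(\cdot,\xi_i)$ satisfy

$$\|\partial^jR_i\|\le\eta r_i^{\beta-j},\qquad\|\partial^j(\xi_{i+1}-\xi_i)\|\le C\eta r_i^\beta r_{i+1}^{-j}\qquad(0\le j\le p).\tag{19}$$

Here $\partial^j$ is any derivative of order $j$. Suppose $\xi_i$ has been constructed. Summing the earlier increments gives $\|\partial^j\xi_i\|\le C\eta r_i^{-j}$. For small $\eta$, the operator $A(y)=D_\xi F(y,\xi_i(y))$ thus satisfies the weakened inclusion and $\|\partial^jA\|\le Cr_i^{-j}$.

At each node of the grid of mesh $r_{i+1}$, choose a polynomial $v$ such that all derivatives of $Av+R_i$ of order less than $p$ vanish there. Solve for its coefficients in order of increasing degree. The inclusion lets us bound those of degree $j$ by $C\eta r_i^{\beta-j}$. Within distance $Cr_{i+1}$ of the node, Taylor's theorem gives

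$$\|\partial^j(Av+R_i)\|\le C\eta r_i^{\beta-p}r_{i+1}^{p-j}=C\eta K^{-1/2}r_{i+1}^{\beta-j}.$$

Glue these polynomials with a smooth partition of unity at scale $r_{i+1}$. The glued function, again called $v$, obeys this bound and the increment bound in (19). Put $\xi_{i+1}=\xi_i+v$. The remaining part of $R_{i+1}$ is

$$\int_0^1(1-u)\,D_\xi^2F(y,\xi_i+uv)[v,v]\,du.$$

Its derivatives of order $j\le p$ are at most $C\eta^2r_i^{2\beta}r_{i+1}^{-j}\le C\eta^2K^\beta r_{i+1}^{\beta-j}$. Choosing $K$ large and then $\eta$ small closes the induction.

Finally, $\sum_i\|\xi_{i+1}-\xi_i\|_{C^s}\le C\eta K^s\sum_ir_i^{1/2}\le1$ for small $\eta$. The limit is the required solution. □

**Lemma 8 (Opposite Domains).** *Fix $j>n$ and a sufficiently small $\zeta>0$. With high probability, a fraction at least $\kappa(\zeta)$ of the pairs $(d,d')$ satisfy*

$$\big|p_d^*-1-\tfrac14(\tfrac12-z_j)\big|\le\zeta,\qquad\big|p_{d'}^*-1+\tfrac14(\tfrac12-z_j)\big|\le\zeta\qquad\text{on }\Omega.$$

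*For such a pair, consider the model (18) with $\|h-\mathrm{Id}\|_{C^1}$ small. For fixed $\hat z_{<j}$, its latent counterfactual acts on $\hat z_j$ by a map $T$ with $1.05\le T'\le2$ on $[0,1/8]$.*

*Proof.* The field $G$ has positive probability of lying in any given $C^1$ neighborhood of $\frac12-z_j$, and likewise for its negative. Hoeffding's inequality gives the first claim.

The two fitted conditional densities of $\hat z_j$ are uniformly close to $1\pm\frac14(\frac12-\hat z_j)$. The derivative $T'(v)$ is the first density at $v$ divided by the second at $T(v)$, so $T'\le2$. As $T(0)=0$, we have $T\le1/4$ on $[0,1/8]$. There the ratio exceeds $1.05$. □

### C.2 Proof of the Lower Bound in Theorem 1

Fix a smooth $\chi:[0,1]\to[0,1]$ that vanishes near the endpoints and equals $1$ on $[1/4,3/4]$. Let $\lambda$ be a small constant and $M$ a large one. Put $N=\lceil(MD)^{1/k}\rceil$ and $J=N^k$. Split $[0,1]^k$ into the $J$ cells $I_j=o_j+[0,1/N]^k$.

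**Step 1: reduction to $D$ equations.** Let $a(c)=\lambda N^{-s}\chi(c_1)$, and equip $\mathbb R^J$ with the $\ell_\infty$ norm. Given $\xi:[0,N]^n\to\mathbb R^J$ with $\|\xi\|_{C^s}\le1$, define

$$w(c,t)=a(c)\,V_{\xi_j(Nc)}(N(t-o_j))\quad(t\in I_j),\qquad h(c,t)=(c+w(c,t)e_1,\,t).$$

Then $\|w\|_{C^s}\le C\lambda$, so $h$ is a diffeomorphism of $\Omega$ close to the identity. Put $u_d=\Pi G_d$. Since $\int u_d(c,t)\,dt=0$, the densities in (18) satisfy

$$4\|G_d\|_{C^1}\int(p_d-p_0)\,dt=\partial_{c_1}\int\!\!\int_0^{w(c,t)}u_d(c+ve_1,t)\,dv\,dt.\tag{20}$$

It suffices to make the last double integral vanish for all $c$ and $d$. With $y=Nc$, define

$$\Phi_j(y,\xi_j;\varphi)=N^{\alpha-m/2}\int_{[0,1]^k}\!\int_0^2\big(\mathbf 1\{v<V_{\xi_j}(\tau)\}-\mu(v)\big)\,\varphi\big(c+a(c)ve_1,\,o_j+\tau/N\big)\,dv\,d\tau.$$

By Lemma 6, $\Phi_j$ annihilates polynomials of degree less than $\alpha$ and all functions of $c$ alone. It therefore has the same value on $G_d$ and $u_d$. For $u_d$, the terms containing $\mu$ sum to zero over $j$. Hence (20) vanishes for every $d$ if $\xi(y)$ solves

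$$F(y,\xi):=\frac1J\Big(\sum_j\Phi_j(y,\xi_j;G_d)\Big)_{d=1}^D=0.\tag{21}$$

We equip $\mathbb R^D$ with the Euclidean norm.

**Step 2: estimates on $F$.** Let $y$ range over a unit grid cube $Y_0$. The points used by $\Phi_j$ lie in a cube $Q_j\subset\Omega$ of side $3/N$, and these cubes have bounded overlap. Subtract $\pi_{Q_j}\varphi$ from $\varphi$ and write the indicator as an upper limit of integration. This shows that all derivatives of $\Phi_j$ in $(y,\xi_j)$ of order at most $s+3$ are bounded by $C[\varphi]_{Q_j}$.

For a fixed $y\in Y_0$, consider the seminorms

$$S_1=\sum_j[\varphi]_{Q_j},\qquad S_2=\Big\|\sum_j\Phi_j(\cdot,0;\varphi)\Big\|_{C^{s+1}(Y_0)},\qquad S_3=\sum_j|\partial_{\xi_j}\Phi_j(y,0;\varphi)|.$$

By (1), each has $\sigma\le C\sqrt J$, and $\mathbb ES_1(G)\le CJ$. The sum inside $S_2$ has $C^{s+2}$ norm at most $C\sqrt J\|\varphi\|_H$. Hence (G3) gives $\mathbb ES_2(G)\le C\sqrt J$.

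For $S_3$, use the test function

$$\varphi(c',t)=N^{m/2-\alpha}\chi_0(N(c'-c))\,\psi(N(t-o_j)),$$

with $\psi$ from Lemma 6. It has $\|\varphi\|_H\le C$ and $\partial_{\xi_j}\Phi_j(y,0;\varphi)=\int\psi^2>0$. Each Gaussian variable in $S_3(G)$ thus has variance at least $\kappa$, and $\mathbb ES_3(G)\ge\kappa J$.

Apply (G2), with a union bound over the $N^n$ cubes $Y_0$ and a net of points $y$ of small constant mesh. For large $M$, with high probability, every unit $\theta$ satisfies

$$S_1(G_\theta)\le CJ,\qquad S_2(G_\theta)\le C\sqrt{JD},\qquad S_3(G_\theta)\ge\kappa J.$$

The first bound makes $S_3(G_\theta)$ a $CJ$-Lipschitz function of $y$. The third bound therefore extends from the net to every $y$, with a smaller $\kappa$.

Each summand of $F$ depends on a single $\xi_j$, so the first bound gives $\|F\|_{C^{s+3}}\le C$. The second gives $\|F(\cdot,0)\|_{C^{s+1}}\le CM^{-1/2}$. The support function of $D_\xi F(y,0)[-1,1]^J$ in direction $\theta$ is $S_3(G_\theta)/J$, so this set contains a ball of radius $\kappa$.

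These constants do not depend on $M$. For large $M$, Lemma 7 solves (21). The resulting model fits and belongs to $\mathcal M_s(k,L)$.

**Step 3: its drift is large.** Take a pair from Lemma 8 with $j=n+1$. The fitted counterfactual sends $(c,t)$ to $(c,t')$ with $t_1'=T(t_1)$. By property 4 of Lemma 6, it changes the true content by

$$|w(c,t')-w(c,t)|\ge a(c)\,|B(NT(t_1))-B(Nt_1)|.$$

We claim that every $S:[0,20]\to\mathbb R$ with $1.05\le S'\le2$ satisfies $\int_0^{20}|B\circ S-B|\ge\kappa$. Otherwise, reduce $S(0)$ modulo $1$ and apply Arzelà–Ascoli. We obtain a continuous increasing $S$ with $B\circ S=B$ whose image has length at least $21$. The total variation of $B$ over $20$ periods would then be at least its variation over $21$ periods, which is impossible.

Apply the claim, after rescaling, to the consecutive blocks of length $20/N$ in $[0,1/8]$. Integrate over $c_1\in[1/4,3/4]$ and the other coordinates, using $p_d\ge\kappa$. Averaging over pairs gives $\mathrm{Drift}\ge\kappa N^{-s}\ge\kappa D^{-s/k}$. Finally, $\mathrm{Err}\ge\kappa\,\mathrm{Drift}$. □

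### C.3 Proof of Theorem 2, Parts 3 and 4

Take $i=n$ for part 3 and $i=n+1$ for part 4. Use (18) with

$$h(\hat z)=\hat z+\lambda\chi(\hat z_i)\hat z_{i+1}e_i.$$

This map fixes the first $i-1$ coordinates. The model therefore lies in $\mathcal M_s(k+1,L)$ or $\mathcal M_s(k,L)$, respectively.

Take a pair from Lemma 8 with $j=i+1$. The fitted conditional densities of $\hat z_i$ are $1+O(\lambda+\zeta)$. The fitted counterfactual thus moves $\hat z_i$ by $O(\lambda+\zeta)$, and this amount does not depend on $\hat z_{i+1}$.

Fix $\hat z_{\le i}$ with $\hat z_i\in[1/3,2/3]$. The true coordinate $z_i$ then changes by a constant plus $\lambda(T(\hat z_{i+1})-\hat z_{i+1})$. This has slope at least $\lambda/20$ on $[0,1/8]$. Its mean absolute value is therefore at least $\kappa\lambda$, with $\kappa$ independent of $\zeta$.

The true counterfactual moves $z_i$ by $O(\zeta)$, and does not move it when $i=n$. Choose $\zeta$ much smaller than $\lambda$ and average over pairs. □

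## D Limitations

The exponent in Theorem 1 does not depend on $m$, but the constants and the required smoothness $\alpha$ do. The results assume a compact common support and the random domains of Definition 2. The lower bound concerns the class $\mathcal M_s(k,L)$, and further knowledge of the mechanisms could improve the rate. We do not claim that the exponent $1/b$ in Theorem 2 is optimal, or that the rate in Theorem 3 is optimal for $k\ge2$. We also do not address the cost of finding a fitting model.
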